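# Embedding and kernel recovery on percolating directed graphs of bounded mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider points sampled from an unknown closed manifold of dimension at least two and joined by independent directed edges. The edge probabilities come from an unknown compactly supported asymmetric kernel. The kernel may be discontinuous, and its shape may vary along the manifold, subject to an $L^1$ Hölder condition. Only the unweighted graph is observed, and its mean degree stays bounded. We assume a percolation condition, which holds once the bandwidth is a large enough constant multiple of the sample spacing. We give a polynomial time algorithm that consistently estimates the dimension and, in spectral coordinates, the sampling distribution and the whole leading order kernel. When the second moment of the kernel is smooth, the limit determines the model up to diffeomorphism. In particular, such a graph determines a general Finsler metric up to scale. For half-ball kernels, recovery holds throughout the supercritical phase and can fail below half the critical degree. No convergence rate is obtained.

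**Keywords:** Directed graph; Asymmetric kernel; Out-of-sample extension; Continuum percolation

## 1. Introduction

Spectral methods such as Laplacian eigenmaps [1] and diffusion maps [2] recover a manifold from a graph built on its samples. Citation and hyperlink graphs differ from this setting in three ways. Their edges are directed and unweighted, a typical vertex has few neighbours, and the rule that produced the edges is unknown. The basic question is how much of the generating process such a graph reveals.

Perrault-Joncas and Meilă [3] modelled a directed graph by a radial kernel perturbed by a vector field, and separated geometry, density and direction. Mousazadeh and Cohen [4] symmetrized the affinity matrix $K$ by forming $KK^T$. They showed that the drift cancels in this product, and used it to embed a new point from its outgoing affinities alone. Their analysis treats integral operators with nearly symmetric kernels, while their experiments include a half-space kernel and a binary web graph. For more general local kernels, the limits of Laplacian type operators involve only moments of order at most two [5,6]. Thus Debaussart-Joniec, Blanchard and Kalogeratos [7] recover a Randers approximation of a Finsler metric. They use exact edge weights and a bandwidth satisfying $n\epsilon^{d+2}/\log n\to\infty$.

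For unweighted directed graphs, Hashimoto, Sun and Jaakkola [8] recover distances and density under an isotropic connection rule, an equicontinuity hypothesis and polynomially growing degrees. For undirected graphs, Huang, Jiradilok and Mossel [9] recover a Riemannian metric when the link function is known and the degree is about $\sqrt n$. Radial link functions on spheres are estimated in [10]. Closest to our sparsity is the work of Dubin, Gorski and Michelen [11], who distinguish Riemannian manifolds through graph distances in the giant component. Their connection rule is a metric ball.

In this paper we show that an unweighted directed graph of bounded mean degree determines the manifold, the sampling distribution and the entire leading order kernel (Theorems 3 and 4). We assume a Hölder condition on the kernel, a percolation condition and, for the smooth structure, a smooth second moment. We assume no symmetry, monotonicity or parametric form.

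The method builds on the two ideas of [4]. We delete random trees from the graph, embed what remains, and treat the deleted vertices as new points. The trees then behave like fresh samples from the kernel. The embedding is too rough to measure one edge, but it measures a displacement of $t$ bandwidths with error $o(t)$. Our trees alternate between forward and backward edges, as $KK^T$ does. The drift therefore cancels, and a branch of length $h$ travels only about $\sqrt h$ bandwidths. Averaging back towards the root divides a squared error of size $o(h)$ among $h$ orthogonal increments, so a typical single edge is measured with error $o(1)$.

The supporting tools are standard. Lemma 1 combines block renormalization with the subadditive homogenization method of Dal Maso and Modica [12]; see [13] for quantitative spectral convergence on homogeneous Poisson clouds. Lemma 2 is a second moment planting argument.

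Section 2 presents the model, the algorithm and the main results. Section 3 gives examples and a lower bound, and Section 4 concludes. The two longer proofs are in the appendices.

## 2. Problem formulation, embedding and kernel recovery

Let $\mathcal M$ be a closed connected smooth manifold of dimension $d\ge2$, with an auxiliary Riemannian metric. Let $x_1,\dots,x_n$ be independent samples from a probability measure $\mu$ with smooth positive density, and put $\epsilon=n^{-1/d}$. For each ordered pair $i\ne j$, the edge $i\to j$ is drawn independently with probability $k_\epsilon(x_i,x_j)$. Only the resulting graph $G$ is observed.

We fix finitely many disjoint open sets that cover $\mathcal M$ up to a null set, each with a chart defined near its closure. Differences of points, cubes and $dx$ refer to these charts. Paths and components ignore edge directions unless stated otherwise. The constants $C,c_0>0$ may depend on the model.

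### 2.1. The kernel and the percolation condition

**(A1)** There are $\rho>0$, $\beta\in(0,1]$ and a measurable $\kappa:T\mathcal M\to[0,1]$, with $\int\kappa(x,v)\,dv>0$ for every $x$, such that $k_\epsilon(x,y)=0$ when $\operatorname{dist}(x,y)>\rho\epsilon$. Moreover, for $x,y$ in a compact subset of any chart and all small $\epsilon$,

$$\int\Big(|k_\epsilon(y,y+\epsilon v)-\kappa(x,v)|+|k_\epsilon(y-\epsilon v,y)-\kappa(x,v)|\Big)dv\le C(|x-y|+\epsilon)^\beta. \tag{1}$$

If $\mu=p\,dx$ in a chart, the measure $\mu_x=p(x)\,dv$ on $T_x\mathcal M$ does not depend on the chart. Define the mean out-degree, the law of an edge vector and its first two moments by

$$c(x)=\int\kappa(x,\cdot)\,d\mu_x,\qquad q_x=\frac{\kappa(x,\cdot)\,\mu_x}{c(x)},\qquad b(x)=\int v\,dq_x,\qquad \Sigma(x)=\int v\otimes v\,dq_x. \tag{2}$$

By (1), the map $x\mapsto\kappa(x,\cdot)$ is Hölder continuous in $L^1$. Hence $c$ is Hölder continuous and bounded below, and $\Sigma$ is continuous and positive definite. Also,

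$$n\int k_\epsilon(x,y)\,\mu(dy)=c(x)+O(\epsilon^\beta),\qquad n\int k_\epsilon(y,x)\,\mu(dy)=c(x)+O(\epsilon^\beta). \tag{3}$$

Two models $(\mathcal M,\mu,\kappa)$ and $(\mathcal M',\mu',\kappa')$ are *isomorphic* if a diffeomorphism $T$ carries $\mu$ to $\mu'$ and satisfies $\kappa'(Tx,dT_xv)=\kappa(x,v)$ almost everywhere. Transporting $\mu$ and $k_\epsilon$ by a diffeomorphism leaves the law of $G$ unchanged. The model can therefore be determined at best up to isomorphism.

Let $G_x$ be the graph on a Poisson process of intensity $\mu_x$ in $T_x\mathcal M$, in which $v\to w$ has probability $\kappa(x,w-v)$. It describes the sample near $x$. Indeed, take a Poisson sample of mean size $(1+o(1))n$ and let $y_n\to x$. By (1), the graph around $y_n$, magnified by $1/\epsilon$, converges to $G_x$ in total variation on every fixed ball.

For a graph with located vertices, let $E(y,t)$ be the event that

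- $B(y,t)$ contains a path of spatial diameter at least $t$, and
- any two paths of diameter at least $t$ in $B(y,5t)$ are connected within $B(y,10t)$.

**(A2)** For every $x\in\mathcal M$ there is $t\ge\rho$ such that $E(0,t)$ fails in $G_x$ with probability less than $10^{-17d}$.

This is a finite size criterion for percolation. Proposition 5 gives sufficient conditions for it.

### 2.2. Continuous limit of the graph Laplacian

Let $H$ be the graph built on a Poisson sample from $\mu$ of mean size $n'=n-n/\log n$. Let $\mathcal C$ be its largest component, viewed as a simple undirected graph. Denote the eigenvalues of the unnormalized Laplacian of $\mathcal C$ by $0=\sigma_0<\sigma_1\le\cdots$. Take eigenvectors $u_j$ that are orthonormal for $n^{-1}\sum_{i\in\mathcal C}$.

**Lemma 1.** *Assume (A1) and (A2). There are a measurable function $\theta$ and a measurable field $A_x$ of quadratic forms, both bounded above and below by positive constants, with the following property. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of*

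$$\mathcal A(f)=\int_{\mathcal M}A_x(df)\,dx,\qquad f\in H^1(\mathcal M),$$

*on $L^2(\theta\mu)$. One can choose an orthonormal eigenbasis $(\phi_j)$, depending on $H$ and its points, such that the following hold for each $j$.*

*(a) In probability,*

$$\frac{\sigma_j}{\epsilon^2}\to\lambda_j,\qquad \frac{|\mathcal C|}{n}\to\int\theta\,d\mu,\qquad \frac1n\sum_{i\in\mathcal C}\big(u_j(i)-\phi_j(x_i)\big)^2\to0.$$

*(b) Let $t_n\to\infty$ with $t_n\le\log n$. Let $(y,z)$ be random points, independent of $H$, with uniformly bounded marginal densities and $\operatorname{dist}(y,z)=O_P(t_n\epsilon)$. Then $\operatorname{dist}(y,\mathcal C)=O_P(\epsilon)$. For any random vertices $i,i'\in\mathcal C$ within $O_P(\epsilon)$ of $y,z$ respectively,*

$$u_j(i)=\phi_j(y)+o_P(1),\qquad u_j(i')-u_j(i)=d\phi_j(y)(z-y)+o_P(t_n\epsilon). \tag{4}$$

**Proof.** See Appendix A.

Put $\Phi=(\phi_1,\phi_2,\dots)$. A uniformly elliptic form with bounded measurable coefficients on a closed manifold has a continuous heat kernel with Gaussian upper bounds for short times [14]. Hence its eigenfunctions are continuous and span a dense subspace of $C(\mathcal M)$. In particular, $\Phi$ is a topological embedding into $\mathbb R^{\mathbb N}$. The coefficients $A$ and $\theta$ depend on the percolation cluster, but we never need to compute them.

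### 2.3. Trees as out-of-sample points

For even $h$, let $\tau_0$ be the rooted tree of depth $2h$ in which every non-leaf has $h$ children. An edge between levels $l-1$ and $l$ points away from the root if $l$ is odd, and towards it if $l$ is even. Two consecutive edges starting at an even level thus form one step of $KK^T$.

Let $\tau$ consist of two copies of $\tau_0$, with roots $a_0$ and $a_0'$, joined by a directed path of length $h$ from $a_0$ to $a_0'$. We take the largest even $h$ for which $|\tau|\le\sqrt{\log n}$, so that $h\to\infty$. Write $N=|\tau|-1$ and $J=\lceil n^{1/4}\rceil$.

A *copy* of $\tau$ in a graph is an injective map that preserves directed edges. It need not be induced. Let $\mathbb T$ be the probability law on $\mathcal M^\tau$ proportional to

$$\prod_{a\to a'}k_\epsilon(z_a,z_{a'})\prod_a\mu(dz_a).$$

**Lemma 2.** *Assume (A1). The total variation distance between the following two experiments tends to zero.*

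*(i) Build the graph on a Poisson sample of mean size $n'$, and select $J$ independent uniformly random copies of $\tau$.*

*(ii) Build $H$ as in Section 2.2. Add $J$ independent trees with positions drawn from $\mathbb T$. Keep their tree edges, and draw all remaining edges independently using $k_\epsilon$.*

**Proof.** In (i), let $X$ count copies, and let $X'$ count ordered pairs of copies that share a vertex. By the Mecke equation for Poisson processes [15], experiment (ii) has density

$$(X/\mathbb EX)^J\,\mathbf 1\{\text{the selected copies are disjoint}\}$$

with respect to (i). The same equation gives $\operatorname{Var}X\le\mathbb EX'$.

Integrating out leaves with (3) gives $\mathbb EX\ge nC^{-|\tau|}$. Two copies can overlap in at most $(|\tau|+1)^{|\tau|}$ ways, and their union is connected. Integrating along a spanning tree of the union gives

$$\mathbb EX'\le(|\tau|+1)^{|\tau|}\,nC^{2|\tau|}=n^{1+o(1)}.$$

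Thus $X/\mathbb EX=1+O_P(n^{-1/2+o(1)})$. The conditional probability of an overlap is at most $J^2X'/X^2=o_P(1)$. The density therefore tends to one in probability. ∎

### 2.4. Estimation of the manifold, the distribution and the kernel

Table 1 gives the algorithm. Its output is arbitrary if a step is undefined or if some vertex has more than $\log n$ neighbours. Otherwise $\tau$ has at most $n(\log n)^N=n^{1+o(1)}$ copies, which can be listed by local search. The number of arithmetic operations, including the eigendecomposition, is polynomial in $n$.

**Table 1.** Embedding and kernel recovery.

> **Input:** the unweighted directed graph $G$.
>
> 1. Draw $n_1\sim\operatorname{Poisson}(n')$. Let $G_1$ be the graph induced on the first $n_1$ vertices. The other $n_2=n-n_1$ vertices form the *reserve*.
> 2. Select $J$ independent uniform copies of $\tau$ in $G_1$. Delete their vertices to obtain $H$. From $H$ compute $\mathcal C$, $\sigma_1$ and $u=(u_1,u_2,\dots)$, padded with zeros.
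> 3. Let $\hat d$ be the integer nearest to $2\log n/\log(1/\sigma_1)$, and put $\hat\epsilon=n^{-1/\hat d}$.
>
> Perform steps 4–7 for each selected copy. Levels refer to the copy of $\tau_0$ rooted at $a_0$.
>
> 4. Let $a$ be $a_0$, $a_0'$ or a vertex of level $h$. Among its descendants in its own copy of $\tau_0$, find one of least depth that has an edge pointing into $\mathcal C$. The head $i(a)$ of that edge is the *anchor* of $a$. Discard the copy if $a_0$ has no anchor. Replace other missing anchors by $i(a_0)$. Put $U(a)=u(i(a))$.
> 5. Let $S$ be the first $\lceil\log^6n\rceil$ vertices of a breadth-first search in $\mathcal C$ from $i(a_0)$. Put
> $$\hat c=\frac{n}{n_2|S|}\,\#\{\text{edges from }S\text{ to the reserve}\}.$$
> 6. At level $h$, put $Y_a=(U(a)-U(a_0))/\hat\epsilon$. In each coordinate separately, form the normal scores
> $$\tilde Y_a=\frac{\operatorname{median}_{a'}|Y_{a'}|}{\mathsf N^{-1}(3/4)}\;\mathsf N^{-1}\!\left(\frac{\operatorname{rank}Y_a}{h^h+1}\right),$$
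> where $\mathsf N$ is the standard normal distribution function and ties are broken arbitrarily.
> 7. For $a$ of level at most $h$, let $\hat Z(a)$ be the average of $\tilde Y$ over its descendants at level $h$. Choose a uniform branch $a_0,\dots,a_h$ and a uniform $l\in\{1,\dots,h\}$. Put
> $$\hat v=\frac{U(a_0')-U(a_0)}{h\hat\epsilon}+(-1)^{l-1}\big(\hat Z(a_l)-\hat Z(a_{l-1})\big).$$
>
> **Output:** $\hat d$, the embedding $u$, and the probability measure $\hat\Pi$ that gives each retained triple $(U(a_0),\hat c,\hat v)$ a weight proportional to $\hat c^{-N}$.

Let $\Pi_\Phi$ be the law of

$$\big(\Phi(x),\ c(x),\ d\Phi_x(v)\big),\qquad x\sim\mu,\quad v\sim q_x. \tag{5}$$

This is the model written in the coordinates $\Phi$. The next two theorems are the main results.

**Theorem 3.** *Assume (A1) and (A2), and choose $\Phi$ as in Lemma 1. The algorithm in Table 1 has the following properties.*

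*(a) We have $\mathbb P(\hat d=d)\to1$, and the conclusions of Lemma 1(a) hold for its embedding.*

*(b) Let $\bar x\sim\mu$ be a new point, observed only through its outgoing edges. For each $j$ and $\eta>0$, with probability tending to one, every out-neighbour $i\in\mathcal C$ of $\bar x$ satisfies $|u_j(i)-\phi_j(\bar x)|\le\eta$.*

*(c) For every bounded Lipschitz function $F$ of finitely many coordinates,*

$$\int F\,d\hat\Pi-\int F\,d\Pi_\Phi\to0\quad\text{in probability}.$$

**Proof.** See Appendix B.

**Theorem 4.** *Among models that satisfy (A1) and (A2) and have smooth $\Sigma$, any one of the laws $\Pi_\Phi$ determines $(\mathcal M,\mu,\kappa)$ up to isomorphism. For two non-isomorphic such models, a test based on $\hat\Pi$ distinguishes their graphs with error probability tending to zero.*

**Proof.** Write a sample from (5) as $(P,c,V)$. For a finite sum $f=\alpha_0+\sum\alpha_j\phi_j$,

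$$\big(f(x),df_x(v)\big)=(\alpha_0+\alpha\cdot P,\ \alpha\cdot V).$$

The two entries have mean squares $\int f^2\,d\mu$ and $\int\Sigma(df,df)\,d\mu$. Such sums are dense in $H^1$. Hence the closure of these pairs in $L^2(\Pi_\Phi)^2$ consists of all pairs $(f(x),df_x(v))$ with $f\in H^1$.

On this closure, diagonalize the second mean square with respect to the first. This operation uses only $\Pi_\Phi$. It produces the eigenfunctions $\psi_j$ of the smooth elliptic operator $-p^{-1}\operatorname{div}(p\Sigma\nabla)$. For $\Psi=(\psi_1,\dots,\psi_m)$, it also produces the joint law of $(\Psi(x),c(x),d\Psi_x(v))$.

The eigenfunction expansion of a smooth Euclidean embedding of $\mathcal M$ converges in $C^1$, and embeddings form an open set. So $\Psi$ is a smooth embedding for large $m$. The support of the law of $\Psi(x)$ is then a diffeomorphic copy of $\mathcal M$, carrying $\mu$. Disintegration gives $c(x)$ and $q_x$, and (2) gives

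$$\kappa(x,\cdot)=c(x)\,\frac{dq_x}{d\mu_x}.$$

In particular, if two models share a law (5), then $\Psi'^{-1}\circ\Psi$ is an isomorphism.

The eigenbases $\Phi$ are parametrized by a product of orthogonal groups. The laws $\Pi_\Phi$ of one model therefore form a weakly compact set. For non-isomorphic models these sets are disjoint, and so are at positive distance in a metric for weak convergence. By Theorem 3(c), choosing the set nearer to $\hat\Pi$ gives the test. ∎

## 3. Examples and the required degree

We first check that (A2) holds at bounded degree.

**Proposition 5.** *Assume (A1).*

*(a) The kernels $k_{L\epsilon}$, whose mean out-degree is $L^dc(x)$, satisfy (A2) for every sufficiently large constant $L$.*

*(b) If the undirected version of every $G_x$ joins exactly the pairs within a fixed distance, and its intensity exceeds the critical one, then (A2) holds.*

**Proof.** (a) After shrinking by $L$, the local graph has kernel $\kappa(x,\cdot)$ and intensity $L^d\mu_x$. By compactness of these kernels in $L^2$, there is $\delta\in(0,\rho)$ such that

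$$\int\kappa(x,w)\kappa(x,w-v)\,\mu_x(dw)\ge\delta\qquad\text{for all }x\text{ and }|v|\le\delta.$$

Take $t=100\rho$. With probability $1-O(L^{2d}e^{-c_0L^d})$, every ball of radius $\delta/4$ in $B(0,10t)$ contains a vertex, and any two vertices there within distance $\delta$ have a common out-neighbour. Any two vertices of $B(0,5t)$ are then joined by a path within $2\rho$ of the segment between them. This gives $E(0,t)$.

(b) Consider a supercritical Poisson graph with a fixed connection radius, restricted to a cube of side $s$. With probability tending to one, it has a unique component crossing the cube in all coordinate directions, and every other component has diameter at most $\log^2s$; see [16] and [17, Chapter 10]. Apply this to a bounded number of overlapping cubes covering $B(0,6t)$, whose side is a small fixed multiple of $t$. Their crossing components join up and contain every path of diameter at least $t$ in their connected component. Hence $\mathbb P(E(0,t))\to1$. ∎

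In the following examples, $g:[0,\infty)\to[0,1]$ is nonincreasing and compactly supported, with positive integral. The constant $L$ is large enough for Proposition 5(a).

*Finsler metrics.* Let $F$ be a smooth Finsler metric, possibly non-reversible, and put $k_\epsilon=g(\operatorname{dist}_F/(L\epsilon))$. Condition (1) holds because $g$ is a mixture of indicators of intervals and, for bounded $v$,

$$\operatorname{dist}_F(y,y+\epsilon v)=\epsilon F(x,v)\big(1+O(|x-y|+\epsilon)\big).$$

The tensor $\Sigma$ is a constant multiple of the second moment of the unit ball of $F$, so it is smooth. A nontrivial superlevel set of $\kappa=g(F/L)$ is a fixed dilate of the field of unit balls. Theorem 4 therefore determines $F$ up to isometry and one constant factor, with $g$ and $\mu$ unknown.

*Half-space kernels.* Let $\omega$ be a smooth nowhere vanishing one-form, and put

$$k_\epsilon(x,\exp_x\epsilon v)=g(|v|/L)\,\mathbf 1\{\omega_x(v)\ge0\}.$$

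This is a compactly supported version of the kernel in the second experiment of [4]. Here $\Sigma$ is a constant multiple of the inverse metric. The graph determines $\mu$, the metric up to scale, and the direction of $\omega$. For the half-ball kernel, $g=\mathbf 1_{[0,1]}$, Proposition 5(b) shows that it suffices for the mean degree to be supercritical at every point.

*A direction invisible to two moments.* On a flat two-dimensional torus with uniform $\mu$, take a smooth function $\alpha$ and put

$$\kappa(x,v)=\tfrac12\big(1+\cos(3\arg v-\alpha(x))\big)\mathbf 1\{|v|\le L\}.$$

The quantities $c$, $b$ and $\Sigma$ do not depend on $\alpha$. Neither do the limiting frequencies of finite subgraphs, since the graphs $G_x$ are rotations of one another. Theorem 4 nevertheless determines $\alpha$ modulo $2\pi$, up to the action of the isometries of the torus.

Some lower bound on the degree is necessary.

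**Proposition 6.** *Let $k_\epsilon(x,y)=\kappa((y-x)/\epsilon)$ satisfy (A1) on flat tori. Suppose that the associated undirected graph on $\mathbb R^d$ has critical intensity greater than $2$. Then there are two flat tori of unit volume, with uniform measures, that give non-isomorphic models whose graph laws have total variation distance tending to zero.*

**Proof.** After a volume preserving linear change of coordinates, $\Sigma$ is a multiple of the identity. Let $\Lambda=2^{-1/d}\mathbb Z^d$. Define sublattices $\Lambda_1$ and $\Lambda_2$ by requiring, respectively, the first integer coordinate or the sum of the integer coordinates to be even. Their shortest vectors have different lengths. An isomorphism preserves $\Sigma$ and would be an isometry, so the models on $\mathbb R^d/\Lambda_1$ and $\mathbb R^d/\Lambda_2$ are not isomorphic.

Both graphs can be generated from one graph $G_0$ on $n$ uniform points of $\mathbb R^d/\Lambda$. Lift each point independently and uniformly to the double cover, and retain an edge when its lifted endpoints are within $\rho\epsilon$.

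The rescaled intensity of $G_0$ is $2$. For every compactly supported connection function, the subcritical probability of connecting to distance $t$ decays exponentially in $t$ [18, Theorem 3.1]. Comparison with a Poisson sample of slightly larger intensity shows that, with probability tending to one, all components of $G_0$ have diameter $o(1)$. Each component then has two disjoint lifts. For either cover, the construction amounts to colouring the vertices by fair coins and keeping the monochromatic edges. ∎

For half-ball kernels, Propositions 5 and 6 locate the degree required for recovery within a factor of two.

## 4. Conclusion

Under (A1) and (A2), and with a smooth second moment, one unweighted directed graph of bounded mean degree determines its manifold, sampling distribution and leading order kernel. The cancellation of drift in $KK^T$ is what turns a rough embedding into measurements of single edges.

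The result is asymptotic. The trees grow very slowly with $n$, and we claim no rate or practical accuracy. Terms of $k_\epsilon$ that vanish with the bandwidth are not recovered; these include the weak vector field of [3,4] in its original scaling. It remains open to close the factor of two in Proposition 6, and we have not shown (A2) throughout the supercritical phase for general kernels.

## Appendix A. Proof of Lemma 1

In this appendix $B(y,t)$ denotes the geodesic ball of radius $t\epsilon$. Distances in Section A.1 are measured in units of $\epsilon$.

### A.1. Connectivity

When $E(y,t)$ holds, define the *backbone* of $(y,t)$ as the component within $B(y,10t)$ that contains the paths of diameter at least $t$ in $B(y,5t)$. For $t\ge\rho$ it has two properties.

(i) It contains every vertex of $B(y,3t)$ that is connected to a vertex at distance at least $t$ from it.

(ii) It meets the backbone of $(y,2t)$, and that of $(y',t)$ for $\operatorname{dist}(y,y')\le4t$, whenever these exist.

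Let $10^3t\le T\le\min(10^6t,\epsilon^{-1/3})$. Take a maximal $t$-separated set of sites in $B(y,8T)$. For large $n$ there are at most $10^{8d}$ sites. Call a site $z$ bad if $E(z,t)$ fails. We claim that $E(y,T)$ holds unless two bad sites are more than $20t$ apart.

If there are no two such sites, there is a ball $B_0$ of radius $22t$ such that all sites within $t$ of its complement are good. Since $d\ge2$, any two points of $B(y,5T)\setminus B_0$ are joined by a curve that avoids $B_0$ and stays within $44t$ of their geodesic segment. By (ii), the backbones along this curve form a connected subgraph within $55t$ of the segment.

Choosing endpoints in $B(y,0.8T)\setminus B_0$ at distance at least $1.2T$ gives the first requirement of $E(y,T)$. Every path of diameter at least $T$ has a vertex outside $B_0$, so (i) gives the second. This proves the claim.

Sites more than $20t$ apart are independent. A bound $\pi$ on the failure probability at scale $t$ therefore gives the bound $10^{16d}\pi^2$ at scale $T$. Condition (A2) and local convergence to $G_x$ start this recursion in a neighbourhood of each $x$. Iteration and compactness give, for large $n$,

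$$\mathbb P(E(y,t)\text{ fails})\le Ce^{-t^{1/20}},\qquad y\in\mathcal M,\quad\rho\le t\le\epsilon^{-1/3}. \tag{6}$$

From now on $y$ ranges over a maximal $1$-separated net. Its Voronoi cells $V_y$ have measure comparable to $1/n$. Let $t_*$ be the largest power of two not exceeding $\epsilon^{-1/3}$. With probability tending to one, all events $E(y,t_*)$ hold and each $B(y,2t_*)$ contains at most $Cn^{1/3}$ vertices. We work on this event and restrict expectations to it.

By (ii), the backbones at scale $t_*$ lie in one component, which has at least $c_0n^{2/3}$ vertices. By (i), every other component has at most $Cn^{1/3}$ vertices. The first component is therefore $\mathcal C$.

Let $r(y)$ be the least power of two, at least $\max(\rho,1)$, such that $E(y,t)$ holds at all dyadic scales $t\in[r(y),t_*]$. By (6), its moments are bounded uniformly in $y$ and $n$. At each of these scales the backbone is part of $\mathcal C$. Consequently:

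- $\mathcal C$ meets $B(y,t)$;
- the vertices of $\mathcal C$ in $B(y,3t)$ are connected within $B(y,10t)$;
- any other component that meets $V_y$ lies in $B(y,t+1)$.

### A.2. Interpolation

For $u:\mathcal C\to\mathbb R$, let $\nabla_eu$ be its difference across an edge $e$, and put

$$\mathcal E(u)=\frac1{n\epsilon^2}\sum_e|\nabla_eu|^2.$$

Take a smooth partition of unity $(\varphi_y)$ subordinate to the balls $B(y,2)$, with $|\nabla\varphi_y|\le C/\epsilon$. Define $\bar u=\sum_yu(i_y)\varphi_y$, where $i_y$ is the vertex of $\mathcal C$ nearest to $y$.

Fix an integer $D\ge1$, and let $s_y$ be the least power of two that is at least $\max(r(y),D+2)$. Let $\omega_D(y)$ be the oscillation of $u$ on $\mathcal C\cap B(y,3s_y)$. It bounds all differences between values of $u$ and $\bar u$ in $B(y,D)$. Moreover, $|\nabla\bar u|\le C\omega_D(y)/\epsilon$ on $V_y$.

Let $m_y$ count the vertices and edges of $H$ in $B(y,10s_y)$, and put

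$$W_e=\sum_{y:\ e\subset B(y,10s_y)}m_y^2.$$

By Section A.1, $\omega_D(y)$ is at most the sum of $|\nabla_eu|$ over the edges of $\mathcal C$ in that ball. Hence, for $1\le\gamma\le2$,

$$\sum_ym_y\,\omega_D(y)^\gamma\le\sum_eW_e|\nabla_eu|^\gamma. \tag{7}$$

The tails (6) and Poisson moment bounds show that all moments of $m_y$ are bounded. For each net point $y'$, Minkowski's inequality gives

$$\Big\|\sum_ym_y^2\,\mathbf 1\{y'\in B(y,10s_y+1)\}\Big\|_{L^m(\mathbb P)}\le C\sum_y\mathbb P\big(y'\in B(y,10s_y+1)\big)^{1/(2m)}\le C.$$

Thus, for every $D$ and $m$, the quantity

$$\frac1n\sum_y\big(r(y)+m_y\big)^m+\frac1n\sum_eW_e^m \tag{8}$$

has bounded expectation. Likewise, if the sums are restricted to a fixed cube $U$, the expectation is at most $C|U|+o(1)$.

### A.3. The limiting coefficients

Let $\mathcal M_n$ be the union of the grid cubes of side $t_*\epsilon$ whose doubles lie in one of the fixed chart domains. Its complement has measure $o(1)$. For dyadic $R$, subdivide it into cubes of side $R\epsilon$, called $R$-cubes. Write $Q(x)$ for the one containing $x$. Let $\rho_1\epsilon$ bound edge lengths in the charts.

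For a covector $\xi$, define

$$\nu_Q(\xi)=\frac1{2R^d}\min_\chi\sum_{x_i\in Q}\sum_{j\sim i}\Big(\xi\cdot\frac{x_j-x_i}{\epsilon}+\chi_j-\chi_i\Big)^2. \tag{9}$$

Here all vertices of $H$ are used, and $\chi_i=0$ unless $\operatorname{dist}(x_i,Q^c)>\rho_1\epsilon$. This is a quadratic form in $\xi$. Taking $\chi=0$ bounds its second moment uniformly. Truncation gives a minimizer with $|\chi|\le CR|\xi|$. Gluing minimizers shows that $\nu_Q$ is at most the average of the forms of its dyadic subcubes.

Let $\nu_R^x$ be the same quantity in $G_x$. Its expectation decreases along dyadic $R$ to a bounded quadratic form $A_x$. Subdivision and the law of large numbers for finitely dependent variables give $\mathbb E(\nu_R^x(\xi)-A_x(\xi))_+\to0$. Since $\mathbb E\nu_R^x\ge A_x$, it follows that $\nu_R^x\to A_x$ in $L^1$.

Let $\theta(x)$ be the probability that a vertex added at the origin of $G_x$ lies in an infinite component. Put $\theta_Q=|\mathcal C\cap Q|/(n\mu(Q))$. For dyadic $t\in[r(y),t_*]$, a vertex of $V_y$ belongs to $\mathcal C$ exactly when it is connected to distance $t\epsilon$. Replacing membership of $\mathcal C$ by this local event thus changes $\theta_Q$ by an amount whose mean tends to zero uniformly as $t\to\infty$. The law of large numbers applies to the local count.

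Local convergence to $G_x$ and dominated convergence now give

$$\lim_{R\to\infty}\limsup_n\mathbb E\Delta_{n,R}=0,\qquad \Delta_{n,R}=\int_{\mathcal M_n}\big(\|\nu_{Q(x)}-A_x\|+|\theta_{Q(x)}-\theta(x)|\big)\,dx. \tag{10}$$

For a fixed large $t$, every $B(y,t)$ meets $\mathcal C$ with probability at least $1/2$. Hence $\theta\ge c_0$ almost everywhere.

For smooth $f$, put $u^R(i)=f(x_i)+\epsilon\chi_i$. In each $R$-cube, $\chi$ minimizes (9) for the value of $df$ at the centre, and $\chi=0$ outside $\mathcal M_n$. For fixed $R$, the functions $\bar u^R$ converge uniformly to $f$, and

$$\mathcal E(u^R)\le\mathcal A(f)+C_f\Delta_{n,R}+o(1). \tag{11}$$

The last term comes from Taylor errors and from edges outside $\mathcal M_n$. It tends to zero in mean, and also whenever (8) stays bounded. The same estimate holds locally.

To prove ellipticity, take a cube $U$ inside a chart domain, and take $f$ affine with slope $\xi$ near $U$. Apply the local form of (7) with $\gamma=1$, followed by Cauchy–Schwarz. The bounds (8), (10) and (11) give

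$$|U||\xi|\le\limsup_R\limsup_n\mathbb E\int_U|\nabla\bar u^R|\le C|U|^{1/2}\Big(\int_UA_x(\xi)\,dx\Big)^{1/2}.$$

Lebesgue differentiation gives $A_x(\xi)\ge c_0|\xi|^2$ almost everywhere.

### A.4. Convergence of the energy

Choose dyadic $R_k$ with $R_k/R_{k-1}\to\infty$ and $\limsup_n\mathbb E\Delta_{n,R_k}<8^{-k}$. Call a sequence of outcomes *typical* if (8) is bounded for all $D,m$ and $\lim_k\limsup_n\Delta_{n,R_k}=0$.

By Markov's inequality and a union bound, for every $\eta>0$ there are events of probability at least $1-\eta$, for large $n$, such that any sequence of outcomes chosen from them is typical. To prove convergence in probability, it therefore suffices to prove convergence along a subsequence of every typical sequence. We fix such a sequence.

**Claim.** *Suppose that $n^{-1}\sum_iu_n(i)^2+\mathcal E(u_n)$ is bounded. Let $\xi_{n,k}$ equal the average of $\nabla\bar u_n$ on each $R_k$-cube, and zero outside $\mathcal M_n$. Along a subsequence, $\bar u_n\to\phi$ in $L^2$ for some $\phi\in H^1$, and*

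$$\frac1n\sum_{i\in\mathcal C}\big(u_n(i)-f(x_i)\big)^2\to\int(\phi-f)^2\theta\,d\mu\quad\text{for every continuous }f, \tag{12}$$

$$\lim_n\mathcal E(u_n)\ge\mathcal A(\phi)+c_0\limsup_k\limsup_n\|\xi_{n,k}-d\phi\|_{L^1}^2. \tag{13}$$

*Compactness.* Fix $\gamma\in(2d/(d+2),2)$. By (7), (8) and Hölder's inequality,

$$\frac1n\sum_y\omega_D(y)^\gamma\le C_D\epsilon^\gamma. \tag{14}$$

In particular, $\nabla\bar u_n$ is bounded in $L^\gamma$. Since $\max_eW_e\le n^{o(1)}$, inequality (7) with exponent two also gives $n^{-1}\sum_ym_y\omega_D(y)^2\to0$.

Put $\vartheta_n=|\mathcal C\cap V_y|/(n\mu(V_y))$ on $V_y$. These functions are bounded in every $L^m$, and they converge weakly to $\theta$ by the bound on $\Delta_{n,R_k}$. The square root of the left side of (12) differs by $o(1)$ from $\|\bar u_n-f\|_{L^2(\vartheta_n\mu)}$.

The Sobolev exponent of $\gamma$ exceeds two. Hence $\bar u_n$ minus its mean is precompact in $L^{2+\delta}$ for some $\delta>0$. The preceding comparison with $f=0$ shows that the means are bounded. This gives a limit $\phi\in W^{1,\gamma}$ and proves (12).

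*Approximation by affine functions.* Pass to a subsequence on which $\mathcal E(u_n)$ and all the norms $\|\xi_{n,k}\|_\gamma$ converge. Averaging is a contraction, so

$$\|\xi_{n,k}\|_\gamma\le\tfrac12\|\xi_{n,k}+\xi_{n,k-1}\|_\gamma\le\|\xi_{n,k-1}\|_\gamma.$$

The limiting norms decrease in $k$ and hence converge. Uniform convexity of $L^\gamma$ gives

$$\lim_k\limsup_n\|\xi_{n,k}-\xi_{n,k-1}\|_\gamma=0. \tag{15}$$

For the rest of the proof of the claim, limits are taken first in $n$ and then in $k$. On an $R_k$-cube $Q$, let $\ell_Q$ be the affine function with slope $\xi_{n,k}$ and the same mean as $\bar u_n$. Rescale $(\bar u_n-\ell_Q)/(R_k\epsilon)$ to the unit cube.

For a uniformly chosen $Q$, this function has mean zero and a tight $W^{1,\gamma}$ norm. By (15), the averages of its gradient over a grid of vanishing mesh tend to zero in $L^1$, in probability. Any deterministic sequence bounded in $W^{1,\gamma}$ with these properties has weak limit zero, and so tends to zero in $L^1$ by Rellich's theorem. Therefore

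$$\frac{\bar u_n(x)-\ell_{Q(x)}(x)}{R_k\epsilon}\to0\quad\text{in measure}. \tag{16}$$

Extend $u_n$ to each other component of $H$ by a constant, namely the value of $\bar u_n$ at one of its vertices. This adds no energy. By (14), (8) and the bound on these components in Section A.1, the convergence (16) remains true when its numerator is replaced by

$$\max_{x_i\in B(x,\rho+2)}|u_n(i)-\ell_{Q(x)}(x_i)|.$$

*Comparison with the cell problem.* For each $Q$, put $\delta_i=(\operatorname{dist}(x_i,Q^c)-\rho_1\epsilon)_+$ and

$$\tilde u(i)=\operatorname{median}\big(u_n(i),\ \ell_Q(x_i)-\delta_i,\ \ell_Q(x_i)+\delta_i\big).$$

Then $(\tilde u-\ell_Q)/\epsilon$ is admissible in (9), and

$$|\nabla_e\tilde u|\le\max\big(|\nabla_eu_n|,\ C(1+|\xi_{n,k}|)\epsilon\big).$$

The estimate following (16) shows that only $o(n)$ net cells contain an endpoint of an altered edge. By (8) and Cauchy–Schwarz, only $o(n)$ edges are altered. Sum over the cubes on which $|\xi_{n,k}|\le B$, and replace $\nu_Q$ by $A_x$ at cost $B^2\Delta_{n,R_k}$. For each fixed $B$, this gives

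$$\int_{\{|\xi_{n,k}|\le B\}}A_x(\xi_{n,k})\,dx\le\mathcal E(u_n)+o(1).$$

For a bounded covector field $\zeta$, use

$$A_x(\xi)\ge2A_x(\xi,\zeta)-A_x(\zeta)+c_0|\xi-\zeta|^2.$$

The fields $\xi_{n,k}$ are uniformly integrable and converge weakly to $d\phi$ as $n\to\infty$. Applying Cauchy–Schwarz to the last term and letting $B\to\infty$ yields

$$\lim_n\mathcal E(u_n)\ge\int\big(2A_x(d\phi,\zeta)-A_x(\zeta)\big)\,dx+c_0\limsup_k\limsup_n\|\xi_{n,k}-\zeta\|_1^2.$$

Take $\zeta=d\phi\,\mathbf 1\{|d\phi|\le m\}$ and let $m\to\infty$. This shows $\phi\in H^1$ and proves (13), completing the proof of the claim.

### A.5. Eigenvectors and their increments

By (11), density and a diagonal argument, each $\phi\in H^1$ is the limit of a sequence as in the claim with $\mathcal E(u_n)\to\mathcal A(\phi)$. For two such sequences, the inner products converge by (12). Their energy inner products also converge, by (13) applied to their sum and difference and the parallelogram law. The min–max principle gives $\limsup\sigma_j/\epsilon^2\le\lambda_j$.

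Apply the claim to all the eigenvectors along a diagonal subsequence. Their limits $\phi_j$ are orthonormal and satisfy

$$\mathcal A(\phi_j)\le\liminf\sigma_j/\epsilon^2\le\lambda_j.$$

By induction on $j$, they are eigenfunctions and equality holds throughout. Now (12) gives part (a), and (13) gives

$$\lim_k\limsup_n\|\xi_{n,k}-d\phi_j\|_1=0 \tag{17}$$

for each eigenvector.

To choose the basis as a function of $H$ and its points, minimize $\sum_j2^{-j}\min(1,\|\bar u_j-\phi_j\|_2)$ over eigenbases, to within $1/n$. Along the subsequence above, this basis converges to the limiting one. The eigenspaces are finite dimensional, so each coordinate converges uniformly and in $H^1$.

It remains to prove (b), in which $y$ and $z$ again denote the random points. The moments of $r$ give $\operatorname{dist}(y,\mathcal C)=O_P(\epsilon)$. By (14) and the bounded densities,

$$u_j(i)-\bar u_j(y)=O_P(\epsilon),\qquad u_j(i')-\bar u_j(z)=O_P(\epsilon).$$

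This proves the first assertion of (4) and reduces the second to $\bar u_j$.

Fix $\eta>0$. Take a smooth $f$ with $\|df-d\phi_j\|_1<\eta$, and put $w=\bar u_j-f$. By (17), for some fixed $k$ and all large $n$, the averages of $\nabla w$ over $R_k$-cubes have $L^1$ norm at most $2\eta$. We may work on compact subsets of the chart domains. Let $w_s$ be the mollification of $w$ at scale $s=\sqrt{t_n}\,\epsilon$. Then

$$\|w-w_s\|_1\le Cs,\qquad\|\nabla w_s\|_1\le2\eta+CR_k\epsilon/s\le3\eta.$$

Thus $\|w(\cdot+v)-w\|_1\le Cs+3\eta|v|$ for small $v$.

For fixed $B$, let $\Omega(x)$ be the average of $|w(x+v)-w(x)|$ over $|v|\le2Bt_n\epsilon$. Its integral is at most $(6B\eta+o(1))t_n\epsilon$. If $|y-z|\le Bt_n\epsilon$, averaging over the intersection of the two balls gives

$$|w(y)-w(z)|\le C\big(\Omega(y)+\Omega(z)\big).$$

Finally, $f(z)-f(y)=df_y(z-y)+o_P(t_n\epsilon)$ and $\mathbb E|df_y-d\phi_j(y)|\le C\eta$. Apply Markov's inequality, let $\eta\to0$, and then let $B\to\infty$. This proves (4). ∎

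## Appendix B. Proof of Theorem 3

By Lemma 2 we may work in experiment (ii), where $H$ is independent of the positions of the selected trees. The reserve is added afterwards, and $n_2\sim n/\log n$ with probability tending to one. Parts (a) and (b) follow from Lemma 1. In particular, we may assume $\hat\epsilon=\epsilon$. We prove (c).

*Step 1: the degrees.* With probability tending to one, no ball of radius $\rho\epsilon$ contains more than $\log n$ vertices. Given $H$ and a starting vertex $i\in\mathcal C$, the edge count in step 5 is then a sum of independent variables in $[0,\log n]$, one for each reserve point. Its mean is of order $\log^5n$. By Bernstein's inequality, its relative error exceeds $1/\log n$ with probability at most $2e^{-c_0\log^2n}$.

The set $S$ has diameter $O(\epsilon\log^6n)$, and an anchor is within $O(h\epsilon)$ of its root. Take a union bound over $i$ and use (3). Since $N\le\sqrt{\log n}$, we obtain, simultaneously for all retained copies,

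$$\hat c=c(z_{a_0})\big(1+O(1/\log n)\big),\qquad\hat c^{-N}=c(z_{a_0})^{-N}(1+o(1)). \tag{18}$$

*Step 2: the weighted law of a tree.* Let $\mathbb T^*$ be the probability law proportional to $c(z_{a_0})^{-N}\,\mathbb T$. The ratio of any two weights is at most $C^N=n^{o(1)}$, while $J\ge n^{1/4}$. Given $H$, the copies, together with their edges into $H$ and the random choices in step 7, are independent and identically distributed. By Chebyshev's inequality, the weighted average of any bounded function of these data differs by $o_P(1)$ from its conditional expectation under $\mathbb T^*$. It suffices to study one tree with this law.

Integrate out leaves towards any chosen vertex $a$. By (3), each integration of $nk_\epsilon$ contributes $c(z_a)(1+O((N\epsilon)^\beta))$. Hence every $z_a$ has density $1+o(1)$ with respect to $\mu$.

For the same reason, $\mathbb T^*$ has density $1+o(1)$ with respect to the law that draws the root from $\mu$ and each further vertex from the normalized forward or backward kernel. By (1), up to total variation $o(1)$, the tree therefore has the following description. Its root is $x=z_{a_0}\sim\mu$, and given $x$ its edge vectors

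$$v=\frac{\text{head}-\text{tail}}{\epsilon}$$

are independent with law $q_x$.

*Step 3: the anchors.* Let $a$ be $a_0$, $a_0'$ or a given vertex of level $h$, and let $i$ be the vertex of $\mathcal C$ nearest to $z_a$. By Lemma 1, the vector $w=(x_i-z_a)/\epsilon$ is tight.

The difference of two independent samples from $q_x$ has a bounded continuous density that is positive at zero. Its $m$-fold convolution $f_m$ is therefore positive on a ball whose radius tends to infinity with $m$. A descendant $2m$ generations below $a$ has an edge to $i$ with conditional probability

$$\int f_m(w-v)\,\kappa(x,v)\,dv+o(1),$$

by (1). For $|w|\le D$ and a suitable fixed $m=m(x,D)$, this is bounded away from zero.

The $h$ children of $a$ give $h$ conditionally independent such descendants, and $h\to\infty$. Hence the anchor exists with probability tending to one, and it is found at a tight depth below $a$. It thus lies within $O_P(\epsilon)$ of $z_a$.

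*Step 4: the displacements.* Fix a coordinate $j$ and suppress it in $U$, $Y$, $\tilde Y$, $\hat Z$ and $\hat v$. Put $\xi=d\phi_j(x)$, which is tight. For a vertex $a$ of level $l\le h$, let $v_1,\dots,v_l$ be the edge vectors on the path from $a_0$ to $a$. Define

$$S_a=\sum_{k=1}^l(-1)^{k-1}\,\xi\cdot(v_k-b(x)).$$

Since $h$ is even, the terms $b(x)$ cancel at level $h$. At that level,

$$S_a=\xi\cdot\frac{z_a-x}{\epsilon},\qquad |z_a-x|=O_P(\sqrt h\,\epsilon).$$

Apply (4) with $t_n=\sqrt h$. For a uniform vertex $a$ of level $h$,

$$U(a_0)=\phi_j(x)+o_P(1),\qquad Y_a=S_a+o_P(\sqrt h). \tag{19}$$

Apply (4) with $t_n=h$ to the ends of the directed path. The law of large numbers gives

$$\frac{U(a_0')-U(a_0)}{h\epsilon}=\xi\cdot b(x)+o_P(1). \tag{20}$$

*Step 5: a mean square bound.* Let $s^2$ be the variance of $\xi\cdot v$ under $q_x$. Two uniform vertices of level $h$ lie below different children of $a_0$ with probability $1-1/h$, and their sums are then conditionally independent. The central limit theorem and a second moment bound show that the empirical law of $S_a/\sqrt h$ approaches the centred normal law of variance $s^2$, in probability. By (19), so does the empirical law of $Y_a/\sqrt h$.

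It follows that $\tilde Y_a-Y_a=o_P(\sqrt h)$ for uniform $a$. To see this, use the tightness of $s$ to reduce to sequences along which $s$ converges. The scale factor in step 6, divided by $\sqrt h$, has the same limit. If this limit is positive, the empirical distribution functions converge uniformly, and the assertion follows from the formula for the scores. If it is zero, both $Y_a$ and $\tilde Y_a$ are $o_P(\sqrt h)$.

The empirical fourth moments of $\tilde Y_a/\sqrt h$ and $S_a/\sqrt h$ are $O_P(1)$. For the first this follows from the definition of normal scores. For the second it follows from independence and boundedness of the steps. Cauchy–Schwarz now strengthens the convergence to

$$h^{-h}\sum_{a\text{ of level }h}(\tilde Y_a-S_a)^2=o_P(h). \tag{21}$$

*Step 6: a single edge.* Let $Z(a)$ be the average of $S$ over the descendants of $a$ at level $h$. Condition on everything except the uniform branch and the index $l$. Then

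$$D_k=\hat Z(a_k)-Z(a_k),\qquad 0\le k\le h,$$

is a martingale. Its increments are orthogonal, so (21) gives

$$\frac1h\sum_{k=1}^h\mathbb E_{\rm branch}(D_k-D_{k-1})^2\le\frac1h\,\mathbb E_{\rm branch}D_h^2=o_P(1).$$

Since $l$ is uniform, $D_l-D_{l-1}=o_P(1)$.

Given $x$ and $H$, each difference $Z(a)-S_a$ has mean zero and variance at most $s^2(h^{-1}+h^{-2}+\cdots)$. Consequently,

$$(-1)^{l-1}\big(\hat Z(a_l)-\hat Z(a_{l-1})\big)=\xi\cdot(v_l-b(x))+o_P(1).$$

Adding (20) gives

$$\hat v=d\phi_j(x)(v_l)+o_P(1). \tag{22}$$

The same edge is used for every coordinate $j$. It is chosen independently of the positions, so $v_l$ has conditional law $q_x$.

By Step 3, a tree with law $\mathbb T^*$ is retained with probability tending to one. By (19) and (22), any finitely many coordinates of its triple $(U(a_0),c(x),\hat v)$ are within $o_P(1)$ of those of $(\Phi(x),c(x),d\Phi_x(v_l))$. Step 2 and (18) now give part (c). ∎
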